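# An elementary proof of consistency for Bayesian smoothing of photon-limited images

Claude

*Autonomous unpublished manuscript*

**Summary.** White and Ghosal (2011) smoothed photon-limited images by means of a multiscale prior that ties the intensities of neighbouring blocks of pixels. Their main theorem says that, for a fixed grid and prior, as the photon count $n$ grows, the posterior is consistent, a model with a false tie has exponentially small posterior probability and a model that misses $d$ true ties has posterior probability $O_p(n^{-d/2})$. We give a short proof that needs only the Dirichlet integral, Chebyshev's inequality and the law of large numbers. The last assertion requires a condition that was left implicit, namely that the missed ties involve positive intensities. We prove it under that condition, show that it fails otherwise and obtain the correct exponent for every true image.

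*Keywords*: Bayes factor; Chinese restaurant process; Model selection consistency; Multiscale models; Posterior consistency

## 1. Introduction

An X-ray image of a faint source is an array of small photon counts, which must be smoothed before the shape of the source can be seen. Multiscale methods do this by dividing the image recursively and estimating how the intensity of each block is shared among its parts. Bayesian methods of this kind were developed by Kolaczyk (1999) and Nowak and Kolaczyk (2000). White and Ghosal (2011) used a modified Chinese restaurant process (CRP) to make some of the shares exactly equal, and Li and Ghosal (2014) carried the idea over to Gaussian noise.

Theorem 1 of White and Ghosal (2011) describes the posterior distribution under long exposure. Its proof, which is the only one that we know, rests on three general results. Consistency comes from the theorem of Schwartz (1965), after exponentially powerful tests have been constructed and a Kullback–Leibler condition verified. The rate for models that miss ties comes from the expansion of marginal likelihoods by Schwarz (1978), together with the theorem of Wilks (1938). Chib and Kuffner (2016) have reviewed the general theory of such rates.

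In this paper none of these results is used, and no integral or factorial is replaced by an asymptotic expansion. The main idea is to release the missed ties one at a time. Releasing a single tie changes the marginal likelihood by the Bayes factor for testing the bias of a coin. The numerator of that factor is of order $1/n$ at most. The denominator is a binomial probability evaluated at the observed count, and it is unlikely to be much below $1/\sqrt n$ because the count is essentially confined to about $\sqrt n$ values. Thus each missed tie costs $O_p(n^{-1/2})$. Consistency and the exponential bound both follow from a single inequality for the multinomial likelihood.

The ingredients are classical. Exponential bounds for multinomial posteriors around the observed frequencies were given by Diaconis and Freedman (1990), and our proof of consistency is a crude version of their approach. The one-tie identity is an instance of the Savage–Dickey ratio (Dickey, 1971), the coin test goes back to Jeffreys (1961) and the counting step is the typical set argument of information theory (Cover and Thomas, 2006). Holmes *et al.* (2015) wrote a two-sample Bayes factor as a product of beta–binomial tests over a tree and proved consistency for truncated trees. What we add is the combination of these devices into a complete elementary proof, which also covers zero intensities.

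Section 2 sets out the model. The theorem and its whole proof are in Section 3. Section 4 contains two complements, on zero intensities and on estimated smoothing parameters, and Section 5 concludes. Appendix A matches our notation for models to that of the original theorem.

## 2. Model and methodology

### 2.1. Bayesian multiscale statistical model

The image has $N=4^L$ pixels, where $L\geqslant1$ is fixed. It is quartered repeatedly until single pixels are reached. Each of the $(N-1)/3$ blocks that is quartered is called a parent, and the children of a parent $v$ are denoted by $v1,\dots,v4$. Children 1 and 4 are diagonally opposite, as are children 2 and 3.

Following White and Ghosal (2011), we condition the Poisson counts on their total $n$. The vector $\mathbf X=(X_j)$ of pixel counts is then multinomial with parameters $n$ and $\lambda=(\lambda_j)$, the probability vector of relative intensities. For a block $u$, let $X_u$ and $\lambda_u$ be the sums over its pixels. In terms of split probabilities $\rho_v=(\rho_{v1},\dots,\rho_{v4})$, which determine $\lambda$ through $\lambda_{vi}=\rho_{vi}\lambda_v$, the likelihood is

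$$
P(\mathbf X|\lambda)=\prod_v\left(X_v!\prod_{i=1}^4\frac{\rho_{vi}^{X_{vi}}}{X_{vi}!}\right). \tag{1}
$$

### 2.2. Prior distributions

A *configuration* is a partition of four children into groups, and children in the same group are said to be tied. A *model* $\mathcal M$ assigns a configuration to every parent. The full model $\mathcal M_F$ has no ties.

Given $\mathcal M$, the vectors $\rho_v$ are independent. If the groups at $v$ are $B_1,\dots,B_s$, then

$$
(q_{B_1},\dots,q_{B_s})\sim\text{Dirichlet}(|B_1|,\dots,|B_s|),\qquad \rho_{vi}=q_B/|B|\quad\text{for } i\in B. \tag{2}
$$

Hence $\lambda$ lies in the closed set

$$
\Lambda(\mathcal M)=\{\lambda:\lambda_u=\lambda_{u'}\text{ whenever }u\text{ and }u'\text{ are tied in }\mathcal M\}.
$$

The prior is completed by probabilities $w(\mathcal M)$ for the models. Under the modified CRP the configurations are independent, and the three whose only ties are diagonal are excluded. With brackets marking ties, a permitted configuration of type $(1234)$, $(123)4$, $(12)(34)$, $(12)34$ or $1234$ has probability

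$$
6/D,\qquad 2M/D,\qquad 3M/(2D),\qquad 3M^2/(2D)\qquad\text{or}\qquad M^3/D
$$

respectively, where $D=(M+1)(M+2)(M+3)$. The smoothing parameter $M>0$ may depend on the scale, or it may be integrated against a gamma distribution. In either case every model made of permitted configurations has positive weight. The particular values of the weights will not matter.

### 2.3. Posterior distributions

Let $P(\mathbf X|\mathcal M)$ be the integral of expression (1) against distribution (2). This is defined and positive for every model, whether permitted or not. The posterior probability of a model, meaning that component of the mixture, is

$$
\Pi(\mathcal M|\mathbf X)=w(\mathcal M)\,P(\mathbf X|\mathcal M)/P(\mathbf X),
$$

where $P(\mathbf X)=\sum_{\mathcal M}w(\mathcal M)P(\mathbf X|\mathcal M)$. In particular, for every $\mathcal M$,

$$
P(\mathbf X)\geqslant w(\mathcal M)\,P(\mathbf X|\mathcal M). \tag{3}
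$$

## 3. Asymptotic behaviour

Let $\lambda^0$ be the true vector of relative intensities, which may have zero entries. We take $\mathbf X$ to be the counts of the first $n$ photons in a sequence of independent draws from $\lambda^0$, and we let $n\to\infty$.

A model is *compatible* if $\lambda^0\in\Lambda(\mathcal M)$, and *incompatible* otherwise. We say that $\mathcal M$ is *broader* than $\mathcal M_0$ if it can be obtained from $\mathcal M_0$ by subdividing groups. A model that is broader than a compatible model is itself compatible.

The *true model* is the narrowest permitted compatible model. It is found by grouping the children of each parent according to their true intensities and replacing any excluded configuration by $1234$, which is its only permitted subdivision.

Suppose that $\mathcal M_0$ is compatible and that $\mathcal M$ is broader. The *redundancy* $d$ of $\mathcal M$ relative to $\mathcal M_0$ is the number of groups in $\mathcal M$ minus the number in $\mathcal M_0$, counted over all parents. It is the number of ties that $\mathcal M$ misses. Let $d_+$ be the same difference when only groups of positive true intensity are counted. If every pixel has positive true intensity, then $d_+=d$.

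**Theorem 1.** Let $L$ and $\lambda^0$ be fixed, and let the weights $w$ be fixed with $w(\mathcal M_F)>0$, as they are under the modified CRP with given smoothing parameters.

(a) For every $\varepsilon>0$ there is a $c>0$ such that $\Pi(\|\lambda-\lambda^0\|\geqslant\varepsilon\,|\,\mathbf X)\leqslant\exp(-cn)$ almost surely for all sufficiently large $n$. In particular, the posterior is consistent at $\lambda^0$.

(b) If $\mathcal M$ is incompatible, there is a $c>0$ such that $\Pi(\mathcal M|\mathbf X)\leqslant\Pi\{\lambda\in\Lambda(\mathcal M)|\mathbf X\}\leqslant\exp(-cn)$ almost surely for all sufficiently large $n$.

(c) Let $\mathcal M_0$ be a compatible model with $w(\mathcal M_0)>0$, such as the true model under the modified CRP. If $\mathcal M$ is broader than $\mathcal M_0$, then $\Pi(\mathcal M|\mathbf X)=O_p(n^{-d_+/2})$. In particular, $\Pi(\mathcal M|\mathbf X)=O_p(n^{-d/2})$ when all the true intensities are positive.

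*Proof.* Under the full model each $\rho_v$ is uniform on the simplex. By the Dirichlet integral, the factor of $v$ in expression (1) integrates to $3!\,X_v!/(X_v+3)!\geqslant(n+1)^{-3}$. There are $(N-1)/3$ parents, so inequality (3) gives

$$
P(\mathbf X)\geqslant w(\mathcal M_F)\,(n+1)^{-(N-1)}. \tag{4}
$$

Put $\hat\lambda=\mathbf X/n$. Since $P(\mathbf X|\hat\lambda)\leqslant1$ and $x\leqslant\exp\{2(\sqrt x-1)\}$ for $x\geqslant0$, every $\lambda$ satisfies

$$
P(\mathbf X|\lambda)\leqslant\prod_{j:X_j>0}\Bigl(\frac{\lambda_j}{\hat\lambda_j}\Bigr)^{X_j}
\leqslant\exp\Bigl\{-n\sum_j\bigl(\lambda_j^{1/2}-\hat\lambda_j^{1/2}\bigr)^2\Bigr\}
\leqslant\exp(-n\|\lambda-\hat\lambda\|^2/4). \tag{5}
$$

By the law of large numbers, $\|\hat\lambda-\lambda^0\|\leqslant\varepsilon/2$ almost surely for all large $n$. Bayes's formula and inequalities (4) and (5) then yield

$$
\Pi(\|\lambda-\lambda^0\|\geqslant\varepsilon\,|\,\mathbf X)\leqslant w(\mathcal M_F)^{-1}(n+1)^{N-1}\exp(-n\varepsilon^2/16),
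$$

which proves assertion (a). If $\mathcal M$ is incompatible, the closed set $\Lambda(\mathcal M)$ is at a positive distance from $\lambda^0$, so assertion (b) follows from assertion (a).

For assertion (c) we first release one tie. Let $\mathcal M'$ be compatible, and let $\mathcal M''$ be obtained from it by cutting one group $B$, at a parent $v$, into parts $B_1$ and $B_2$ of sizes $a$ and $b$. Let $S$ and $Y$ be the numbers of photons in $B$ and $B_1$, and put $\theta=a/(a+b)$.

Under $\mathcal M''$ write $q_{B_1}=q_Bt$ and $q_{B_2}=q_B(1-t)$. This substitution turns $q_{B_1}^{a-1}q_{B_2}^{b-1}\,\mathrm dq_{B_1}\mathrm dq_{B_2}$ into $q_B^{a+b-1}t^{a-1}(1-t)^{b-1}\,\mathrm dq_B\,\mathrm dt$. Thus $t$ has the beta$(a,b)$ density $g$, and it is independent of $q_B$ and the remaining $q$s, which are distributed exactly as under $\mathcal M'$. (If $B$ contains all four children, then $q_B=1$ and this is immediate.)

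The model $\mathcal M'$ is recovered by fixing $t=\theta$, and the likelihood (1) depends on $t$ only through the factor $t^Y(1-t)^{S-Y}$. All other integrations therefore cancel in the Bayes factor. Writing $f_t(y)=\binom Sy t^y(1-t)^{S-y}$, we obtain

$$
R:=\frac{P(\mathbf X|\mathcal M'')}{P(\mathbf X|\mathcal M')}=\frac{\int_0^1f_t(Y)\,g(t)\,\mathrm dt}{f_\theta(Y)}\leqslant\frac{3}{(S+1)f_\theta(Y)}. \tag{6}
$$

The inequality holds because $g\leqslant3$ when $a+b\leqslant4$, and $\int_0^1f_t(Y)\,\mathrm dt=1/(S+1)$.

If $B$ has true intensity 0, then $S=0$ almost surely and $R=1$. Otherwise, since $\mathcal M'$ is compatible, the members of $B$ have equal positive intensities, so the true distribution of $Y$ given $S$ is $f_\theta$.

Fix $K\geqslant1$ and condition on $S$. By Chebyshev's inequality, $Y$ is within $K\sqrt{S+1}$ of $S\theta$ except with probability at most $K^{-2}$. This interval contains at most $3K\sqrt{S+1}$ integers, so those among them with $f_\theta(y)<K^{-3}(S+1)^{-1/2}$ have total probability at most $3K^{-2}$. Hence, by inequality (6),

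$$
\Pr\{R>3K^3(S+1)^{-1/2}\}\leqslant4K^{-2}. \tag{7}
$$

As $S/n$ converges to the true intensity of $B$, which is positive, $R=O_p(n^{-1/2})$.

Finally, pass from $\mathcal M_0$ to $\mathcal M$ by $d$ successive cuts. Every intermediate model is compatible, and it is immaterial whether it has positive weight. Exactly $d_+$ of the cuts are made in groups of positive intensity, because such a cut produces two groups of positive intensity and any other cut produces none. By inequality (3),

$$
\Pi(\mathcal M|\mathbf X)\leqslant\frac{1}{w(\mathcal M_0)}\,\frac{P(\mathbf X|\mathcal M)}{P(\mathbf X|\mathcal M_0)}=\frac{R_1\cdots R_d}{w(\mathcal M_0)}=O_p(n^{-d_+/2}),
$$

where $R_1,\dots,R_d$ are the Bayes factors of the cuts. No independence between them is needed. This proves assertion (c). ∎

There are finitely many models. Under the modified CRP with positive true intensities, the posterior probability of the true model therefore tends to 1 in probability.

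## 4. Dark pixels and estimated smoothing parameters

### 4.1. Dark pixels

White and Ghosal (2011) stated assertion (c) with exponent $d$ and with no condition on $\lambda^0$. The results of Schwarz and Wilks that they applied presuppose an interior parameter value, and the statement is false without some such condition.

To see this, take $L=1$ and $\lambda^0=(0,0,\tfrac13,\tfrac23)$. The true model is $(12)34$, and the only other compatible model is the full model, for which $d=1$. No photon arrives in the first two pixels, so $R=1$ in expression (6), and the posterior odds of these two models stay at the prior odds. By assertion (b),

$$
\Pi(\mathcal M_F|\mathbf X)\to\frac{2M}{2M+3}>0\qquad\text{almost surely}.
$$

More generally, the exponent $d_+$ cannot be improved.

**Proposition 1.** Consider the modified CRP with fixed smoothing parameters, and let $\mathcal M_0$ be the true model. For every permitted compatible model $\mathcal M$, we have $1/\Pi(\mathcal M|\mathbf X)=O_p(n^{d_+/2})$.

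*Proof.* Consider a cut in a group of positive intensity. The integral in expression (6) equals

$$
\binom{Y+a-1}{a-1}\binom{S-Y+b-1}{b-1}\bigg/\binom{S+a+b-1}{a+b-1}.
$$

Since $S\to\infty$ and $Y/S\to\theta$ almost surely, $S$ times this integral tends to $g(\theta)>0$. For the denominator, Fourier inversion gives

$$
f_\theta(Y)\leqslant\frac1{2\pi}\int_{-\pi}^{\pi}\{1-4\theta(1-\theta)\sin^2(u/2)\}^{S/2}\,\mathrm du
\leqslant\frac1{2\pi}\int_{-\infty}^{\infty}\exp\Bigl\{-\frac{2S\theta(1-\theta)u^2}{\pi^2}\Bigr\}\mathrm du=O(S^{-1/2}).
$$

Hence $1/R=O_p(n^{1/2})$. Multiplying over the cuts gives $\Pi(\mathcal M_0|\mathbf X)/\Pi(\mathcal M|\mathbf X)=O_p(n^{d_+/2})$.

The permitted compatible models have total posterior probability tending to 1, by assertion (b). Each of them is broader than $\mathcal M_0$, and so has posterior odds $O_p(1)$ relative to $\mathcal M_0$, by the proof of assertion (c). Thus $1/\Pi(\mathcal M_0|\mathbf X)=O_p(1)$, and the result follows. ∎

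### 4.2. Selection of smoothing parameters

In practice the smoothing parameters are estimated from the marginal likelihood, although the original proof treats them as given. The proof of theorem 1 uses the weights only through the facts that they sum to 1 and that inequality (3) holds for $\mathcal M_F$ and $\mathcal M_0$.

Suppose that data-dependent weights have marginal likelihood at least $\kappa$ times that of some fixed modified CRP weights $w^*$, for a constant $\kappa>0$. Then inequality (3) holds with $\kappa w^*(\mathcal M)$ on its right-hand side. Consequently theorem 1 remains true for the resulting empirical Bayes posterior, for any permitted compatible $\mathcal M_0$. This comparison with a fixed hyperparameter is a familiar device; see Petrone *et al.* (2014).

The condition is met when the marginal likelihood is maximized jointly over all scales, with or without a monotonicity constraint. We make no claim for a numerical search that does not meet it.

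## 5. Conclusions

For a fixed grid, the asymptotic behaviour of the CRP smoother follows from two elementary facts. The marginal probability of the data is never smaller than a negative power of $n$, whereas the likelihood is exponentially small away from the observed frequencies. Also, the Dirichlet parameters in distribution (2) add when groups are merged, so that releasing a tie amounts to testing one coin. The first fact gives consistency and removes false ties. The second gives a factor of order $n^{-1/2}$ for each missed tie between blocks of positive intensity, and no penalty for a missed tie between blocks that emit no photons.

## Appendix A: Models described by groups of pixels

White and Ghosal (2011) labelled a model by groups of pixels $G=(G_1,\dots,G_r)$ on each of which $\lambda$ is constant. We may take $G$ to be a partition of the pixels by adding singletons. They imposed the following rule. If two pixels lie in $G_s$, consider the two children of their smallest common block that contain them. Then every pixel of these two children lies in $G_s$ and, if the two children are diagonally opposite, so does every pixel of a third child. Their redundancy is a difference of sharing indices, the sharing index of $G$ being $\sum_s(|G_s|-1)$.

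Define $\mathcal M(G)$ by tying two children of a parent whenever all their pixels lie in a single $G_s$. By the rule, $\mathcal M(G)$ is permitted.

The set $\Lambda\{\mathcal M(G)\}$ consists exactly of the $\lambda$ that are constant on each $G_s$. Indeed, such a $\lambda$ gives equal intensities to tied children, since they contain equally many pixels. Conversely, two pixels of $G_s$ lie in two tied children within which all splits are equal, so they have the same intensity under any $\lambda\in\Lambda\{\mathcal M(G)\}$. The two notions of compatibility therefore agree.

The dimension of this set is $N-1$ minus the sharing index. By the parameterization (2), it is also the number of groups in $\mathcal M(G)$ minus the number of parents. The two notions of redundancy therefore agree as well.

If $G$ subdivides $G^0$, then $\mathcal M(G)$ is broader than $\mathcal M(G^0)$. Let $G^0$ be the narrowest grouping that obeys the rule and on whose groups $\lambda^0$ is constant. Theorem 1 with $\mathcal M_0=\mathcal M(G^0)$ then gives the original three assertions, the third subject to the necessary correction of Section 4.1.

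The prior also gives weight to models that tie two blocks without making them constant, so $\mathcal M(G^0)$ can be broader than the true model of Section 3. This is why assertion (c) allows any compatible $\mathcal M_0$ of positive weight. Since the weights in theorem 1 are general, the conclusions also hold if the prior is restricted to the models $\mathcal M(G)$.
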